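\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cF}{\mathcal{F}}

\title{\LARGE\bf Finite-Sample Analysis of Contractive Stochastic Approximation\\ Using a Norm on Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Approximation (SA) computes the fixed point of an operator from noisy evaluations. Chen, Maguluri, Shakkottai, and Shanmugam \cite{cmss} used a generalized Moreau envelope to bound its mean square error when the operator contracts in an arbitrary norm and the noise grows with the iterate. We give a short proof of their theorem. We write the error as the sum of two vectors, which share the mean update in a fixed proportion, while only the second receives the noise. One triangle inequality and one use of smoothness then give a closed recursion for the squared norm of the pair. The proof needs no envelope, no subgradients, no separate bound on an averaged noise sequence, and no preliminary bound on the iterates. It recovers the theorem for every choice of its parameters, with a wider range of stepsizes and half the variance term.
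\end{abstract}

\section{Introduction}\label{sec:intro}

Many algorithms in Reinforcement Learning (RL), including $Q$-learning and TD-learning, look for the fixed point $x^*$ of a contraction $\cH$ that can only be sampled. They are instances of the Stochastic Approximation (SA) scheme \cite{rm}
\begin{align}\label{eq:sa}
x_{k+1}=x_k+\epsilon_k\left(\cH(x_k)-x_k+w_k\right),
\end{align}
with stepsizes $\epsilon_k$ and martingale difference noise $w_k$. Two features complicate the analysis. The square of the contraction norm need not be smooth, so the zero mean of the noise cannot be exploited by a Taylor expansion. Also, the size of the noise depends on the iterate that one is trying to bound.

The main theorem of \cite{cmss} handles both features. Its proof builds a smooth substitute for the squared norm with tools from convex analysis. Chandak \cite{chandak} recently gave a more elementary analysis, which separates an averaged noise sequence from the iterate and estimates the two parts in turn. That analysis needs a further induction to keep the iterates bounded in mean square. It matches the order of the bound in \cite{cmss} for the $\ell_\infty$-norm, but for Euclidean norms it loses a factor $1/(1-\gamma)$, where $\gamma$ is the contraction factor. This leaves the following question.

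\textit{Does the full theorem, constants included, follow from one elementary recursion?}

We show that it does. Table \ref{table:1} compares the three proofs.

\begin{table}[h]
\centering
\caption{Comparison of proofs.}\label{table:1}
\small
\begin{tabular}{|p{2.6cm}|p{6.6cm}|p{2.4cm}|p{2.6cm}|}
\hline
Approach & Main steps & Stepsizes in the statement & Euclidean variance term\\
\hline
Envelope \cite{cmss,survey} & The envelope is smooth, is a squared norm, and is comparable to the given one; drift via subgradients and the dual norm; discretization and noise errors & Non-increasing & $\epsilon_k/(1-\gamma)$\\
\hline
Averaged noise \cite{chandak} & Drift of the denoised iterate; moment bound for the averaged noise; substitution of one into the other; induction for boundedness & $\beta/(k+h)$ & $\epsilon_k/(1-\gamma)^2$\\
\hline
This paper & Two one-line norm comparisons; one drift inequality & Not necessarily monotone & $\epsilon_k/(1-\gamma)$\\
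\hline
\end{tabular}

\smallskip
All three require small enough stepsizes. The last column gives orders for suitably tuned stepsizes.
\end{table}

Our \textbf{main contributions} are the following.
\begin{itemize}
\item \textbf{A Short Proof at Full Strength.} We prove the theorem of \cite{cmss} for every contraction norm, noise norm, smoothing norm, and admissible smoothing parameter. The whole argument is in Appendices \ref{pf:lemma}--\ref{pf:thm}. Beyond the hypotheses, it uses the triangle and Cauchy--Schwarz inequalities.
\item \textbf{A Slightly Stronger Bound.} The proof has no discretization error, so the variance term is halved and larger stepsizes are allowed. If the conditional second moment of the noise is bounded, any stepsizes in $(0,1]$ will do.
\end{itemize}

\subsection{Summary of the Technique}
The error evolves by
\begin{align}\label{eq:error}
x_{k+1}-x^*=\underbrace{(1-\epsilon_k)(x_k-x^*)+\epsilon_k(\cH(x_k)-x^*)}_{\text{mean step}}+\underbrace{\epsilon_kw_k}_{\text{noise step}}.
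\end{align}
The mean step is a convex combination, and the triangle inequality controls it in any norm. Smoothness is needed only for the noise step, and only in the directions in which the noise moves.

We therefore give the noise its own directions. We represent the error as $y_k+z_k$ and add the noise to $z_k$ alone. We measure $y_k$ in the contraction norm and $z_k$ in a smooth norm, and take a weighted sum of the two squares. This is a squared norm on pairs, which is what the mean step needs. It is smooth in the second component, which is what the noise step needs. It also dominates the squared error, so the growth of the noise is absorbed in the same recursion.

\subsection{Related Work}
The theorem and its constants are due to \cite{cmss}, and the survey \cite{survey} gives a recent account of the envelope proof. Our squared norm on pairs is, up to a constant factor, the expression that is minimized in the definition of their envelope. Lemma \ref{le:pair} is the counterpart of their comparison between the envelope and the squared norm, and our splitting proportion is the test point used in that comparison. What we change is that the minimization is never performed: a feasible splitting is carried along by a linear recursion.

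Separating an averaged noise sequence from the iterate is a classical device in the analysis of $Q$-learning \cite{tsitsiklis,wainwright}. Bravo and Cominetti \cite{bc} used it for non-expansive operators. Chandak \cite{chandak} used it in the present setting, and his is the closest proof we know that avoids the envelope. He also obtains concentration bounds, which we do not address. Our splitting differs in that the noisy component receives a share of the mean update, and in that the two components are never estimated separately. Our noise step is the standard second moment estimate for martingales in $2$-smooth spaces \cite{pisier,jn}.

Section \ref{sec:sa} gives the construction and the results, and Section \ref{sec:compare} compares the argument with the earlier ones. The proofs are in Appendix \ref{ap:proofs}.

\section{Stochastic Approximation with a Contractive Operator}\label{sec:sa}

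\subsection{Problem Setting}
Consider Algorithm (\ref{eq:sa}) in $\R^d$, with a deterministic initial point and deterministic stepsizes. Write $\cF_k=\sigma(x_0,w_0,\dots,x_{k-1},w_{k-1},x_k)$, and fix any two norms $\|\cdot\|_c$ and $\|\cdot\|_e$.

\begin{assumption}\label{as:contraction}
There are $x^*\in\R^d$ and $\gamma\in(0,1)$ with $\|\cH(x)-x^*\|_c\leq\gamma\|x-x^*\|_c$ for every $x\in\R^d$.
\end{assumption}

\begin{remark}
A $\gamma$-contraction in $\|\cdot\|_c$ satisfies this assumption at its fixed point.
\end{remark}

\begin{assumption}\label{as:noise}
There are $A,B\geq0$ with $\E[w_k\mid\cF_k]=0$ and $\E[\|w_k\|_e^2\mid\cF_k]\leq A+B\|x_k\|_e^2$ for every $k\geq0$.
\end{assumption}

The bound of \cite{cmss} has two free parameters, a norm $\|\cdot\|_s$ and a number $\mu>0$. The norm is any one for which $g=\frac12\|\cdot\|_s^2$ is differentiable and $L$-smooth, meaning that
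\begin{align}\label{eq:smooth}
\|z+v\|_s^2\leq\|z\|_s^2+2\langle\nabla g(z),v\rangle+L\|v\|_s^2\qquad\text{for all }z,v\in\R^d.
\end{align}
Let $\ell_{cs},\ell_{es}\in(0,1]$ and $u_{cs},u_{es}\in[1,\infty)$ satisfy
\begin{align*}
\ell_{cs}\|\cdot\|_c\leq\|\cdot\|_s\leq u_{cs}\|\cdot\|_c,\qquad \ell_{es}\|\cdot\|_e\leq\|\cdot\|_s\leq u_{es}\|\cdot\|_e.
\end{align*}
We abbreviate
\begin{align*}
a=1+\frac{\mu}{u_{cs}^2},\qquad b=1+\frac{\mu}{\ell_{cs}^2},\qquad \kappa=\frac{u_{cs}^2u_{es}^2}{\ell_{es}^2},\qquad \sigma^2=A+2B\|x^*\|_c^2.
\end{align*}
In this notation, the four constants of \cite[Section 2.3]{cmss} are exactly
\begin{align*}
\alpha_1=\frac ba,\qquad \alpha_2=1-\gamma\sqrt{\alpha_1},\qquad \alpha_3=2(B+2)\alpha_4,\qquad \alpha_4=\frac{2\kappa Lb}{\mu}.
\end{align*}
As in that paper, $\mu$ may be any positive number for which $\alpha_2>0$. Every small enough $\mu$ qualifies.

\subsection{A Norm on Pairs as the Lyapunov Function}

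\begin{definition}\label{df:pair}
For $(y,z)\in\R^d\times\R^d$ and $v\in\R^d$, let
\begin{align*}
\|(y,z)\|_N=\sqrt{b}\left(\|y\|_c^2+\frac1\mu\|z\|_s^2\right)^{1/2},\qquad Jv=\frac1a\left(v,\ \frac{\mu}{u_{cs}^2}\,v\right).
\end{align*}
\end{definition}

The function $\|\cdot\|_N$ is the usual weighted $\ell_2$-sum of two norms, so it is a norm. The linear map $J$ splits a vector into two components whose sum is that vector. The next lemma, proved in Appendix \ref{pf:lemma}, gives the cost of passing between vectors and pairs.

\begin{lemma}[Adding and Splitting]\label{le:pair}
For all $y,z,v\in\R^d$, we have $\|y+z\|_c\leq\|(y,z)\|_N$ and $\|Jv\|_N\leq\sqrt{\alpha_1}\,\|v\|_c$.
\end{lemma}

\textbf{Intuition:} Take $x^*=0$. Adding the components of a pair, applying $\cH$, and splitting the result multiplies the norm by at most $\gamma\sqrt{\alpha_1}=1-\alpha_2$. Thus the contraction survives on the space of pairs.

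\subsection{A Recursive Bound for the Pair}
Define pairs $Z_k,P_k\in\R^d\times\R^d$ by $Z_0=J(x_0-x^*)$ and
\begin{align}\label{eq:lift}
P_k=(1-\epsilon_k)Z_k+\epsilon_kJ(\cH(x_k)-x^*),\qquad Z_{k+1}=P_k+\epsilon_k(0,w_k).
\end{align}
Both $Z_k$ and $P_k$ are $\cF_k$-measurable. Adding the two components turns Eq. (\ref{eq:lift}) into Eq. (\ref{eq:error}), so the components of $Z_k$ sum to $x_k-x^*$ for every $k$. Writing $V_k=\|Z_k\|_N^2$, we obtain from Lemma \ref{le:pair} that
\begin{align}\label{eq:dominate}
\|x_k-x^*\|_c^2\leq V_k\quad\text{for all }k\geq0,\qquad\text{and}\qquad V_0\leq\alpha_1\|x_0-x^*\|_c^2.
\end{align}
It remains to control $V_k$ over one step. The following proposition is proved in Appendix \ref{pf:prop}.

\begin{proposition}\label{prop:recursion}
Under Assumptions \ref{as:contraction} and \ref{as:noise}, if $\epsilon_k\in(0,1]$, then
\begin{align}\label{eq:recursion}
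\E[V_{k+1}\mid\cF_k]\leq\left((1-\alpha_2\epsilon_k)^2+B\alpha_4\epsilon_k^2\right)V_k+\frac{\alpha_4\sigma^2}{2}\epsilon_k^2.
\end{align}
\end{proposition}

The factor $(1-\alpha_2\epsilon_k)^2$ comes from the mean step. The other two terms come from the noise step.

\subsection{The Finite-Sample Bound}
Iterating Eq. (\ref{eq:recursion}) gives the theorem. The details are in Appendix \ref{pf:thm}.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{as:contraction} and \ref{as:noise} hold, and suppose that
\begin{align}\label{eq:step}
0<\epsilon_k\leq\frac{\alpha_2}{\alpha_2+B\alpha_4}\qquad\text{for all }k\geq0.
\end{align}
Then, for every $k\geq0$, the iterates of Algorithm (\ref{eq:sa}) satisfy
\begin{align}\label{eq:bound}
\E\left[\|x_k-x^*\|_c^2\right]\leq\alpha_1\|x_0-x^*\|_c^2\prod_{j=0}^{k-1}(1-\alpha_2\epsilon_j)+\frac{\alpha_4}{2}\left(A+2B\|x^*\|_c^2\right)\sum_{i=0}^{k-1}\epsilon_i^2\prod_{j=i+1}^{k-1}(1-\alpha_2\epsilon_j).
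\end{align}
Condition (\ref{eq:step}) holds in particular if $\{\epsilon_k\}$ is positive and non-increasing with $\epsilon_0\leq\alpha_2/\alpha_3$.
\end{theorem}

The main theorem of \cite[Section 2.4]{cmss} is Eq. (\ref{eq:bound}) with $\alpha_4$ in place of $\alpha_4/2$, for the stepsizes in the last sentence. It is therefore contained in Theorem \ref{thm:main}. The bounds for V-trace, TD$(n)$, and $Q$-learning in \cite{cmss} depend on the envelope only through that theorem and the values of its constants.

\subsection{Dependence on the Dimension and the Contraction Factor}
We record the two cases used in RL, with the parameter choices of \cite{cmss} and a constant stepsize. The computation is in Appendix \ref{pf:cor}.

\begin{corollary}\label{co:cases}
Let Assumptions \ref{as:contraction} and \ref{as:noise} hold with $\|\cdot\|_e=\|\cdot\|_c$, and let $\epsilon_k\equiv\epsilon>0$.
\begin{enumerate}
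\item If $\|\cdot\|_c=\|\cdot\|_\infty$, $d\geq2$, and $\epsilon\leq\frac{(1-\gamma)^2}{(1-\gamma)^2+32eB\log d}$, then
\begin{align*}
\E\left[\|x_k-x^*\|_\infty^2\right]\leq\sqrt e\,\|x_0-x^*\|_\infty^2\left(1-\frac{(1-\gamma)\epsilon}{2}\right)^k+\frac{16e\,\sigma^2\epsilon\log d}{(1-\gamma)^2}.
\end{align*}
\item If $\|\cdot\|_c$ comes from an inner product and $\epsilon\leq\frac{1-\gamma}{1-\gamma+4B}$, then
\begin{align*}
\E\left[\|x_k-x^*\|_c^2\right]\leq\|x_0-x^*\|_c^2\left(1-(1-\gamma)\epsilon\right)^k+\frac{2\sigma^2\epsilon}{1-\gamma}.
\end{align*}
\end{enumerate}
\end{corollary}

\section{Comparison with Earlier Proofs}\label{sec:compare}
Nothing in this section is needed for Theorem \ref{thm:main}.

\subsection{The Envelope Proof}
The Lyapunov function of \cite{cmss} is
\begin{align*}
M(x)=\frac1{2b}\min_{y+z=x}\|(y,z)\|_N^2.
\end{align*}
Once the minimum is taken, one has to prove that $M$ is a squared norm and that it is smooth. The second fact is imported in \cite{cmss} from the theory of infimal convolutions \cite[Theorem 5.30]{beck}. Before the minimum is taken, the two properties we need can be read off Definition \ref{df:pair}. Eq. (\ref{eq:lift}) lets us work there, because the argument never requires the splitting $Z_k$ to be optimal.

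The proofs in \cite{cmss,survey} also expand $M$ around $x_k-x^*$. This produces a gradient term, which \cite{cmss} bounds with the subdifferential chain rule and a dual norm estimate, and a discretization error. We expand after the mean step, so the only gradient term has conditional mean zero. The same change would shorten the envelope proof, but that proof would still need both structural facts about $M$.

\subsection{The Averaged Noise Proof}
Replacing $Jv$ by $(v,0)$ in Eq. (\ref{eq:lift}) gives the splitting $(y_k,z_k)$ of \cite{bc,chandak}, in which $z_k$ is the averaged noise. The analysis in \cite{chandak} starts from the estimate
\begin{align}\label{eq:plain}
\|y_{k+1}\|_c\leq(1-(1-\gamma)\epsilon_k)\|y_k\|_c+\gamma\epsilon_k\|z_k\|_c,
\end{align}
with the last factor $\gamma$ bounded by $1$, and treats $z_k$ separately. The bound on $y_k$ then depends on the bound on $z_k$, which depends on the size of the earlier iterates. This circle is closed by a strong induction. In Eq. (\ref{eq:recursion}), the single term $B\alpha_4\epsilon_k^2V_k$ does that job.

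The following example shows that iterating Eq. (\ref{eq:plain}) does not give the theorem at full strength.

\textbf{Example:} Let $d=1$, $\cH(x)=\gamma x$, $x_0=0$, and $\epsilon_k\equiv\epsilon\in(0,1]$, and let the $w_k$ be independent standard normal variables. Iterating Eq. (\ref{eq:plain}) bounds $|y_k|$ by
\begin{align*}
r_k=\gamma\epsilon\sum_{i=0}^{k-1}(1-(1-\gamma)\epsilon)^{k-1-i}|z_i|.
\end{align*}
The variable $z_k$ is centered normal with variance tending to $\epsilon/(2-\epsilon)$, so $\lim_k\E|z_k|\geq\sqrt{\epsilon/\pi}$. Hence
\begin{align*}
\liminf_{k\to\infty}\E[r_k^2]\geq\lim_{k\to\infty}(\E[r_k])^2\geq\frac{\gamma^2\epsilon}{\pi(1-\gamma)^2}.
\end{align*}
In contrast, Corollary \ref{co:cases} gives $\E[x_k^2]\leq2\epsilon/(1-\gamma)$. The ratio of the two bounds is unbounded as $\gamma\to1$.

\section{Conclusion}
The finite-sample bound for contractive SA needs a Lyapunov function that is smooth only in the directions of the noise. Representing the error by a pair makes an explicit function of this kind available for every contraction norm. The theorem of \cite{cmss} then follows from one recursion, with no loss in its constants.

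\appendix

\section{Proofs of the Results in Section \ref{sec:sa}}\label{ap:proofs}

\subsection{Proof of Lemma \ref{le:pair}}\label{pf:lemma}
By $\ell_{cs}\|z\|_c\leq\|z\|_s$ and the Cauchy--Schwarz inequality,
\begin{align*}
\|y+z\|_c\leq\|y\|_c+\frac{\sqrt\mu}{\ell_{cs}}\cdot\frac{\|z\|_s}{\sqrt\mu}\leq\|(y,z)\|_N.
\end{align*}
By $\|v\|_s\leq u_{cs}\|v\|_c$,
\begin{align*}
\|Jv\|_N^2=\frac{b}{a^2}\left(\|v\|_c^2+\frac{\mu}{u_{cs}^4}\|v\|_s^2\right)\leq\frac{b}{a^2}\cdot a\|v\|_c^2=\alpha_1\|v\|_c^2.\tag*{$\square$}
\end{align*}

\subsection{Proof of Proposition \ref{prop:recursion}}\label{pf:prop}
For the mean step, the triangle inequality, Lemma \ref{le:pair}, Assumption \ref{as:contraction}, and Eq. (\ref{eq:dominate}) give
\begin{align}\label{eq:mean}
\|P_k\|_N\leq(1-\epsilon_k)\|Z_k\|_N+\epsilon_k\gamma\sqrt{\alpha_1}\,\|x_k-x^*\|_c\leq(1-\alpha_2\epsilon_k)\sqrt{V_k}.
\end{align}
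The noise step changes only the second component $z$ of $P_k$. Apply Eq. (\ref{eq:smooth}) at this $z$ with $v=\epsilon_kw_k$. Since $z$ is $\cF_k$-measurable, the linear term has conditional mean zero.\footnote{All terms are integrable. By the two assumptions, square integrability passes from $x_k$ to $\cH(x_k)$, $w_k$, and $x_{k+1}$, and hence to all the pairs. By convexity, $\langle\nabla g(z),v\rangle$ lies between $g(z)-g(z-v)$ and $g(z+v)-g(z)$.} Therefore
\begin{align}\label{eq:noise}
\E[V_{k+1}\mid\cF_k]\leq\|P_k\|_N^2+\frac{Lb}{\mu}\,\epsilon_k^2\,\E[\|w_k\|_s^2\mid\cF_k].
\end{align}
Finally, we have $\|\cdot\|_s\leq u_{es}\|\cdot\|_e$ and $\|\cdot\|_e\leq(u_{cs}/\ell_{es})\|\cdot\|_c$, with $u_{cs}/\ell_{es}\geq1$. So Assumption \ref{as:noise} and Eq. (\ref{eq:dominate}) give
\begin{align}\label{eq:size}
\E[\|w_k\|_s^2\mid\cF_k]\leq\kappa\left(A+B\|x_k\|_c^2\right)\leq\kappa\left(A+2B\|x^*\|_c^2+2B\|x_k-x^*\|_c^2\right)\leq\kappa\left(\sigma^2+2BV_k\right).
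\end{align}
Substituting Eqs. (\ref{eq:mean}) and (\ref{eq:size}) into Eq. (\ref{eq:noise}), and using $\kappa Lb/\mu=\alpha_4/2$, yields Eq. (\ref{eq:recursion}). \hfill$\square$

\subsection{Proof of Theorem \ref{thm:main}}\label{pf:thm}
Since $0<\alpha_2<1$, Condition (\ref{eq:step}) implies $\epsilon_k\leq1$ and $(\alpha_2^2+B\alpha_4)\epsilon_k\leq\alpha_2$. Taking expectations in Eq. (\ref{eq:recursion}) thus gives
\begin{align*}
\E[V_{k+1}]\leq(1-\alpha_2\epsilon_k)\,\E[V_k]+\frac{\alpha_4\sigma^2}{2}\epsilon_k^2.
\end{align*}
The factors $1-\alpha_2\epsilon_k$ are positive. Iterating, and applying Eq. (\ref{eq:dominate}) at times $k$ and $0$, proves Eq. (\ref{eq:bound}).

For the last assertion, Eq. (\ref{eq:smooth}) at $z=0$, where $\nabla g$ vanishes, shows that $L\geq1$. Also $\kappa\geq1$ and $b\geq\mu$, so $\alpha_4\geq2$. Hence $\alpha_3=(2B+4)\alpha_4\geq\alpha_2+B\alpha_4$, and $0<\epsilon_k\leq\epsilon_0\leq\alpha_2/\alpha_3$ implies Condition (\ref{eq:step}). \hfill$\square$

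\subsection{Proof of Corollary \ref{co:cases}}\label{pf:cor}
For a constant stepsize $\epsilon\leq(1+B\alpha_4/\alpha_2)^{-1}$, summing the geometric series in Eq. (\ref{eq:bound}) gives
\begin{align}\label{eq:constant}
\E\left[\|x_k-x^*\|_c^2\right]\leq\alpha_1\|x_0-x^*\|_c^2(1-\alpha_2\epsilon)^k+\frac{\alpha_4\sigma^2\epsilon}{2\alpha_2}.
\end{align}
\begin{enumerate}
\item For $2\leq p<\infty$, the $\ell_p$-norm satisfies Eq. (\ref{eq:smooth}) with $L=p-1$ \cite[Example 5.11]{beck}. Take $\|\cdot\|_s=\|\cdot\|_p$ with $p=4\log d$, so that $\ell_{cs}=\ell_{es}=1$, $u_{cs}=u_{es}=d^{1/p}=e^{1/4}$, and $\kappa=e$. Define $\mu$ by $1+\mu=(1+\gamma)^2/(2\gamma)^2$. Then
\begin{align*}
\alpha_1=\frac{1+\mu}{1+\mu/\sqrt e}\leq\min\{\sqrt e,\,1+\mu\},\qquad \frac b\mu=\frac{(1+\gamma)^2}{(1-\gamma)(1+3\gamma)}\leq\frac{2}{1-\gamma}.
\end{align*}
Consequently $\alpha_2\geq(1-\gamma)/2$ and $\alpha_4\leq16e\log(d)/(1-\gamma)$. The stated stepsize is therefore admissible, and Eq. (\ref{eq:constant}) gives the claim.
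\item Take $\|\cdot\|_s=\|\cdot\|_c$ and $\mu=1$. Then $L$ and the four comparison constants can be taken to be $1$, so $\alpha_1=1$, $\alpha_2=1-\gamma$, and $\alpha_4=4$. The claim is Eq. (\ref{eq:constant}). \hfill$\square$
\end{enumerate}

\end{document}
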